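# Optimality of the Myopic Policy for Restless Bandits with Imperfect Observation: A Coupling Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $N$ statistically identical hidden Markov projects is scheduled in each slot, and only that project is observed, through noise. Wang (2016) gave closed-form conditions for the optimality of the myopic policy, which schedules the project with the largest information state in the likelihood ratio order. We prove this theorem by a single coupling: exchange two projects, and run the original and exchanged systems with the same decisions and the same random numbers. The argument needs no decomposition of the value function and no case analysis, and it uses only three of the five conditions. We also show by example that the likelihood ratio order in the theorem cannot be replaced by stochastic dominance or by the order of immediate rewards.

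## I. Introduction

A scheduler is in charge of $N$ independent projects, each following the same Markov chain on $X$ states. In every slot it picks one project, earns a reward determined by that project's state, and receives a noisy measurement of it. The other projects keep moving unobserved. Maximizing the expected discounted reward is a restless multi-armed bandit problem [2]. Such problems are PSPACE-hard in general [3], so much of the literature either approximates the optimum or identifies models in which a myopic rule is exactly optimal. See [4] for a survey. This paper belongs to the second line.

For *two-state* projects observed without error, conditions for optimality were obtained by Koole, Liu and Righter [5]. Ahmad *et al.* [6] settled the positively correlated case, using a coupling argument. Noisy observations were treated by Liu, Zhao and Krishnamachari [7] for two projects. For more projects, Liu, Weber and Zhang [8] use an induction on two inequalities for a multilinear value function.

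For *multi-state* projects, Ouyang and Teneketzis [9] gave sufficient conditions under perfect observation. Wang [1] considered imperfect observation, using the monotone likelihood ratio (MLR) order. That order was used for partially observed control by Lovejoy [10], and by Krishnamurthy and Wahlberg [11] for bandits whose idle projects are frozen.

### A. Contribution of the Paper

We give a short, self-contained proof of the main theorem of Wang [1, Theorem 1]. The exchange inequality that we establish is the one sought in [1, Lemma 3]. The monotonicity of the filter [10] and coupling by quantiles are classical. Our contribution is to derive the former directly from the latter two.

- We prove that an MLR-largest project is an optimal choice at every slot and for every profile of information states. No condition on the initial states or on the structure of the myopic policy is needed.
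- We clarify the scope of the theorem. In [1], the MLR rule is identified with the stochastic dominance rule and with the rule maximizing the immediate reward, on the ground that the information states always remain ordered. Under the printed conditions they need not remain ordered, and the other two rules can then be strictly suboptimal. We give a corrected condition that keeps them ordered.

### B. Organization

Section II sets up the model. Section III proves the theorem and discusses its scope. Section IV gives two extensions, and Section V concludes. Appendix A contains the two elementary facts used in the proof. Appendices B and C support the discussion and are not needed for the theorem.

## II. Problem Formulation

Every project moves on $\{1,\dots,X\}$ with transition matrix $A=(a_{ij})$, whether or not it is scheduled. If project $u_t$ is scheduled in slot $t$ and is in state $i$, it earns $\beta^tR(i)$, where $0\le\beta\le1$. After its transition, to state $j$ say, it emits observation $m\in\{1,\dots,Y\}$ with probability $b_{jm}$. We write $B=(b_{jm})$.

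States are numbered by quality, so the reward vector $R$, common to all projects, is nondecreasing. This convention is implicit in [1].

A policy $\mu$ chooses $u_t$ from past decisions and observations. Let $J_H(\mu)$ be its expected reward over slots $0,\dots,H$. The objective is $J_H(\mu)$, or its limit as $H\to\infty$. A prime denotes transposition, and $e_i$ is the $i$th unit vector.

### A. Information State

The information state $x^{(n)}_t$ is the conditional law of the state of project $n$ in slot $t$. An idle project moves from $x$ to $A'x$. A scheduled project emits $m$ with probability $d(x,m)$ and moves to $T(x,m)$, where

$$
d(x,m)=\mathbf 1'B(m)A'x,\qquad T(x,m)=\frac{B(m)A'x}{d(x,m)},\qquad B(m)=\operatorname{diag}(b_{1m},\dots,b_{Xm}).
$$

For a profile $\mathbf x=(x^{(1)},\dots,x^{(N)})$, let $\mathbf x^{n,m}$ be the next profile when $n$ is scheduled and $m$ is observed. The dynamic program is $V_{H+1}=0$ and

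$$
W^n_t(\mathbf x)=R'x^{(n)}+\beta\sum_m d(x^{(n)},m)\,V_{t+1}(\mathbf x^{n,m}),\qquad V_t=\max_n W^n_t, \tag{1}
$$

where observations of probability zero are omitted. A policy that always attains the maximum in (1) is optimal.

### B. Myopic Policy

**Definition 1.** For nonzero nonnegative vectors, $x\ge_r y$ (MLR order) means that $x(i)y(j)\ge x(j)y(i)$ for all $i>j$. For probability vectors, $x\ge_s y$ (stochastic dominance) means that $v'x\ge v'y$ for every nondecreasing $v$.

Both relations are transitive, and $\ge_r$ implies $\ge_s$ for probability vectors [12]. This is the standard orientation of $\ge_r$. It is the one used in the proofs of [1], although Definition 1 there prints it reversed.

**Definition 2** (cf. [1, Definition 3]). Project $l$ is *best* in $\mathbf x$ if $x^{(l)}\ge_r x^{(n)}$ for all $n$. The *myopic policy* schedules a best project in every slot.

A best project is also largest for $\ge_s$ and has the largest immediate reward. Its existence is discussed in Section III-E.

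## III. Optimality

We first express the dynamics through uniform random numbers. We then state the assumptions and two properties, and finally couple two copies of the system.

### A. Value Function and its Properties

For $\xi\in(0,1)$, put

$$
m(x,\xi)=\min\Big\{m:\sum_{k\le m}d(x,k)\ge\xi\Big\},\qquad F(x,\xi)=T\big(x,m(x,\xi)\big).
$$

If $\xi$ is uniform, then $m(x,\xi)$ has law $d(x,\cdot)$. Hence

$$
\mathbb E\,F(x,\xi)=\sum_m B(m)A'x=A'x. \tag{2}
$$

Let $\xi_0,\xi_1,\dots$ be independent and uniform on $(0,1)$. A *control* is a sequence of decisions in which $u_t$ is a function of $\xi_0,\dots,\xi_{t-1}$. It drives the profile by

$$
x^{(u_t)}_{t+1}=F(x_t^{(u_t)},\xi_t),\qquad x^{(k)}_{t+1}=A'x^{(k)}_t\quad(k\ne u_t). \tag{3}
$$

**Lemma 1.** *$W^n_0(\mathbf x_0)$ is the maximum of $\mathbb E\sum_{t=0}^H\beta^tR'x_t^{(u_t)}$ over all controls with $u_0=n$.*

*Proof.* Given $\xi_0,\dots,\xi_{t-1}$, the mean of $R'x_t^{(u_t)}+\beta V_{t+1}(\mathbf x_{t+1})$ is $W_t^{u_t}(\mathbf x_t)$. For $t\ge1$ this is at most $V_t(\mathbf x_t)$, with equality when $u_t$ attains the maximum in (1). Multiply by $\beta^t$, take expectations and sum over $t$. ∎

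### B. Assumptions

The conditions of [1] are as follows.

**Assumption 1.**

1. The rows of $A$ increase in the order $\le_r$.
2. The columns of $B$ increase in the order $\le_r$.
3. For some $2\le K\le Y$, we have $T(A'e_X,K-1)\le_r(A')^2e_1\le_r T(A'e_1,K)$.
4. $A'e_1\le_r x_0^{(1)}\le_r\dots\le_r x_0^{(N)}\le_r A'e_X$.
5. The vector $R-QR$ is nondecreasing. Here $A=U\operatorname{diag}(1,\lambda_2,\dots,\lambda_X)U^{-1}$, the first column of $U$ is constant, and
$$
Q=U\operatorname{diag}\Big(1,\frac{\beta\lambda_2}{1-\beta\lambda_2},\dots,\frac{\beta\lambda_X}{1-\beta\lambda_X}\Big)U^{-1}.
$$

*Remark.* Parts 1 and 2 say that all $2\times2$ minors of $A$ and $B$ are nonnegative. The proof of optimality will not use parts 3 and 4.

### C. Properties

The following two facts are proved in Appendix A.

**Proposition 1.** *Under Assumptions 1.1 and 1.2, if $x\ge_r y$, then $A'x\ge_r A'y$ and $F(x,\xi)\ge_r F(y,\xi)$ for every $\xi$.*

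Thus two copies of a project that receive the same decisions and the same random numbers keep their order forever.

**Proposition 2.** *Under Assumptions 1.1 and 1.5, if $x\ge_r y$, then for every $H$,*

$$
\sum_{t=1}^H\beta^tR'(A')^t(x-y)\le R'(x-y).
$$

Thus the present advantage of $x$ over $y$ is at least the discounted sum of its future advantages.

### D. Analysis of Optimality

**Lemma 2.** *Under Assumptions 1.1, 1.2 and 1.5, if $x^{(l)}\ge_r x^{(n)}$, then $W^l_t(\mathbf x)\ge W^n_t(\mathbf x)$ for all $t\le H$.*

*Proof.* Since $H$ is arbitrary, it suffices to treat slot $0$. Put $z=x^{(l)}-x^{(n)}$, and let $\mathbf y$ be $\mathbf x$ with entries $l$ and $n$ exchanged. The projects are identical, so $W_0^n(\mathbf x)=W_0^l(\mathbf y)$.

Take a control with $u_0=l$ that attains $W^l_0(\mathbf y)$. Run (3) from both $\mathbf x$ and $\mathbf y$, using these same decisions $u_t$ and the same numbers $\xi_t$. By Proposition 1, at all times

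$$
x_t^{(k)}\ge_r y_t^{(k)}\quad(k\neq n),\qquad y_t^{(n)}\ge_r x_t^{(n)}.
$$

So the copy started at $\mathbf x$ can lose reward only on project $n$. Whatever $u_t$ is,

$$
R'\big(x_t^{(u_t)}-y_t^{(u_t)}\big)\ \ge\ -R'\big(y_t^{(n)}-x_t^{(n)}\big). \tag{4}
$$

By (2), the conditional mean of a project's next information state is $A'$ times its current one, whether or not it is scheduled. Therefore

$$
\mathbb E\big[y_t^{(n)}-x_t^{(n)}\big]=(A')^tz.
$$

In slot $0$ the left side of (4) equals $R'z$. Applying Lemma 1 to the copy started at $\mathbf x$, then (4) for $t\ge1$, and then Proposition 2, we obtain

$$
\begin{aligned}
W_0^l(\mathbf x)-W_0^n(\mathbf x)
&\ge \mathbb E\sum_{t=0}^H\beta^tR'\big(x_t^{(u_t)}-y_t^{(u_t)}\big)\\
&\ge R'z-\sum_{t=1}^H\beta^tR'(A')^tz\ \ge\ 0. \qquad\blacksquare
\end{aligned}\tag{5}
$$

**Theorem 1.** *Under Assumption 1, the myopic policy is optimal over every finite horizon and over the infinite horizon. More precisely, under parts 1, 2 and 5 alone, a best project attains the maximum in (1) at every slot and in every profile that has one.*

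*Proof.* The second statement follows from Lemma 2. Hence the myopic policy $\hat\mu$ satisfies $J_H(\hat\mu)\ge J_H(\mu)$ for every policy $\mu$ and every $H$. Let $H\to\infty$. ∎

*Remark.* When $\beta=1$ the total reward may diverge. The inequality for all $H$ still gives optimality for the upper and lower limits of both $J_H$ and $J_H/(H+1)$.

### E. Discussion

*1) Comparison.* The argument of [1] uses an auxiliary value function with myopic continuation. It asserts that this function is linear in each information state, and then derives three pairs of bounds by a joint backward induction. The cases of that induction depend on which project the myopic policy picks in each of two systems, so it also needs the information states to stay ordered. In Lemma 2 both systems always pick the same project, and the single inequality (4) replaces all these steps.

*2) Existence of a best project.* For $X=2$ any two information states are MLR-comparable, so a best project always exists. For larger $X$, Assumptions 1.3 and 1.4 are meant to keep the states ordered [1, Proposition 5]. The proof there uses two properties: an observation $m\ge K$ raises the information state, and an observation $m<K$ sends it below $A'e_1$. The printed Assumption 1.3 does not guarantee these properties. The following version does.

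**Proposition 3.** *Suppose that Assumptions 1.1, 1.2 and 1.4 hold and that, for some $2\le K\le Y$,*

$$
b_{1K}\le\dots\le b_{XK},\quad b_{XK}>0,\qquad T(e_X,K-1)\le_r A'e_1. \tag{6}
$$

*Then the myopic policy finds a best project in every slot. It operates as a queue: the scheduled project stays at the head after an observation $m\ge K$, and moves to the tail otherwise.*

The proof is in Appendix B. When $(A')^2e_1$ has positive entries, the condition on column $K$ in (6) is equivalent to the right-hand inequality of Assumption 1.3.

*3) Other meanings of "myopic".* When no best project exists, one might schedule a $\ge_s$-largest project, or one with the largest immediate reward. Appendix C shows that each of these rules can be strictly suboptimal while all five parts of Assumption 1 hold. Thus Theorem 1 must be understood in the MLR sense, which is how the introduction and conclusion of [1] state it.

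## IV. Optimality Extension

### A. Order-Reversing Transitions

**Theorem 2.** *Suppose that the rows of $A$ decrease in the order $\le_r$, that Assumption 1.2 holds, and that*

$$
\sum_{t\ge1}(-\beta)^tR'(A')^tz\le R'z\qquad\text{for }z=e_{i+1}-e_i,\quad 1\le i<X. \tag{7}
$$

*Then the conclusions of Theorem 1 hold.*

*Proof.* The minors of $A$ are now nonpositive, so the proof of Proposition 1 shows that $A'$ and $F(\cdot,\xi)$ reverse $\ge_r$. In the coupling of Lemma 2, the copy started at $\mathbf x$ can therefore lose only on project $l$ in odd slots, and only on project $n$ in even slots. The reward gap on that project has mean $(-1)^tR'(A')^tz\ge0$.

So the first two inequalities of (5) hold with $(-\beta)^t$ in the last sum. Since $x^{(l)}\ge_s x^{(n)}$, the vector $z$ is a nonnegative combination of the vectors $e_{i+1}-e_i$. Now (7) gives the last inequality. ∎

*Remark.* Because of its alternating sign, (7) differs from the hypothesis of [1, Theorem 2]. We make no claim about that statement.

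### B. Scheduling Multiple Projects Simultaneously

Suppose that $M$ projects are scheduled in each slot and their rewards add. Give each project its own random numbers. If a first decision contains $n$ but not $l$, and $x^{(l)}\ge_r x^{(n)}$, the coupling of Lemma 2 compares it with the decision in which $l$ replaces $n$.

Inequality (4) remains true when its left side is summed over the scheduled projects, so the replacement does not lower the value. By repeated replacement, any $M$ projects that each MLR-dominate all the remaining ones form an optimal decision.

## V. Conclusion

Wang's theorem follows from two facts: common random numbers preserve the likelihood ratio order, and scheduling a project does not change its mean information state. Assumption 1.5 enters only in the last inequality of (5). Whether it can be dropped, as conjectured in [1], is not decided here.

## Appendix A: Proof of Propositions 1 and 2

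### A. Proof of Proposition 1

For any matrix $C=(c_{pi})$ and any $i>j$,

$$
(C'x)_i(C'y)_j-(C'x)_j(C'y)_i=\sum_{p>q}\big(x(p)y(q)-x(q)y(p)\big)\big(c_{pi}c_{qj}-c_{pj}c_{qi}\big).
$$

Hence $A'$ and $B'$ preserve $\ge_r$. In particular $A'x\ge_r A'y$, and $d(x,\cdot)=B'A'x\ge_s B'A'y=d(y,\cdot)$. The latter gives $m(x,\xi)\ge m(y,\xi)$.

For $m\ge k$ and $i>j$, multiply the inequalities

$$
b_{im}b_{jk}\ge b_{jm}b_{ik}\qquad\text{and}\qquad (A'x)_i(A'y)_j\ge(A'x)_j(A'y)_i .
$$

This yields

$$
T(x,m)\ge_r T(y,k)\qquad(m\ge k) \tag{8}
$$

whenever both sides are defined. Take $m=m(x,\xi)$ and $k=m(y,\xi)$. ∎

### B. Proof of Proposition 2

Put $z=x-y$. Its entries sum to zero, so the first entry of $z'U$ vanishes. Summing a geometric series for each of $\lambda_2,\dots,\lambda_X$ gives

$$
\sum_{t\ge1}\beta^tz'A^tR=z'QR\le z'R,
$$

where the inequality holds because $R-QR$ is nondecreasing. Every term of the series is nonnegative, since $(A')^tx\ge_r(A')^ty$. So the bound holds for the partial sums too.

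The geometric series clearly converge when $\beta<1$. For $\beta=1$, note that $A$ preserves constant vectors and nondecreasing vectors. It therefore acts on the increments $v(i+1)-v(i)$ by a nonnegative matrix, whose eigenvalues are $\lambda_2,\dots,\lambda_X$. By the Perron–Frobenius theorem, $\max_{j\ge2}|\lambda_j|$ is one of these eigenvalues. It is not $1$, because $Q$ is defined, so it is less than $1$. ∎

## Appendix B: Proof of Proposition 3

The initial information states form a $\ge_r$-chain. Suppose the current ones do. Let $x$ be the largest, which is scheduled, and let $y$ be any other. The idle projects keep their order by Proposition 1.

If $m\ge K$ is observed, column $m$ of $B$ MLR-dominates column $K$, which dominates $\mathbf 1$. So column $m$ is nondecreasing, and $T(x,m)\ge_r A'x\ge_r A'y$.

If $m<K$ is observed, (8) and (6) give $T(x,m)\le_r T(e_X,K-1)\le_r A'e_1\le_r A'y$.

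In both cases the new states form a chain in the stated order. ∎

## Appendix C: Two Examples

Both examples have $N=2$, $X=3$, $K=2$ and $\beta=1$. By (1), in slot $H-1$ the value of scheduling a project with information state $x$, when the other has information state $y$, is

$$
w(x,y)=R'x+\sum_m\max\big\{R'B(m)A'x,\ d(x,m)\,R'A'y\big\}. \tag{9}
$$

### A. The Largest Immediate Reward Can Be Suboptimal

Let $H=3$, $0\le\eta\le2$, and

$$
A=\frac16\begin{pmatrix}4&1&1\\2&2&2\\2&2&2\end{pmatrix},\qquad
B=\frac1{10}\begin{pmatrix}10&0\\6&4\\5&5\end{pmatrix},\qquad
R=\begin{pmatrix}0\\1+\eta\\3\end{pmatrix}.
$$

Start both projects at the stationary law $\pi=(2,1,1)'/4$. Assumptions 1.1, 1.2 and 1.4 are immediate. Up to normalization, Assumption 1.3 reads $(16,6,5)\le_r(5,2,2)\le_r(0,4,5)$, which is true. The eigenvalues of $A$ are $1,\frac13,0$. The increments of $QR$ are $1+\eta/4$ and $0$, so Assumption 1.5 holds.

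With positive probability the first project scheduled emits $2$ and moves to $(0,4,5)'/9$. It is then scheduled again, and with positive probability it emits $1$. In slot $2$ the information states are then $x=(10,6,5)'/21$ and $\pi$. They are not even $\ge_s$-comparable, since $11/21>1/2$ and $5/21<1/4$.

For $\eta=0$, formula (9) with $A'x=(31,16,16)'/63$ gives

$$
w(x,\pi)=1+\frac{79}{63},\qquad
w(\pi,x)=1+\frac{19}{40}+\frac{31}{40}\cdot\frac{64}{63}=w(x,\pi)+\frac1{120}.
$$

By continuity, scheduling $\pi$ remains strictly better for small $\eta>0$. Yet $R'(x-\pi)=\eta/28>0$, so maximizing the immediate reward selects $x$.

### B. The Stochastically Largest Project Can Be Suboptimal

Let $H=2$, $R=e_3$, $x_0^{(1)}=(9,8,3)'/20$, $x_0^{(2)}=(1,1,1)'/3$, and

$$
A=\frac16\begin{pmatrix}6&0&0\\3&3&0\\2&2&2\end{pmatrix},\qquad
B=\frac14\begin{pmatrix}1&3&0\\0&1&3\\0&1&3\end{pmatrix}.
$$

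Assumptions 1.1, 1.2 and 1.4 are again immediate. All three vectors in Assumption 1.3 equal $e_1$. The eigenvalues are $1,\frac12,\frac13$, and $AR=R/3$ gives $QR=R/2$. So Assumption 1.5 holds.

Project 2 is scheduled first and emits $2$ with positive probability. In slot $1$ the information states are then

$$
x=(28,10,2)'/40\ \ge_s\ y=(33,5,2)'/40 .
$$

Here $R'x=R'y=1/20$ and $R'A'x=R'A'y=1/60$. Formula (9) gives

$$
w(x,y)=\frac1{20}+\frac1{60}\Big(\frac74-d(x,3)\Big),
$$

and likewise with $x$ and $y$ exchanged. Since $d(x,3)=38/320$ and $d(y,3)=23/320$, we get $w(y,x)-w(x,y)=1/1280>0$. The stochastically smaller project is strictly better.
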